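# Optimal Delay Scaling of Queue-Based Random Access in Complete Partite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the delay in a random-access network can be made when every node acts on its own queue length only. Arrivals are Poisson, transmission times are exponential with unit mean, and back-off rates are bounded by a constant. Consider a fixed complete partite interference graph whose largest component has $M\ge2$ nodes, with arrival rates that are equal within components and bounded away from zero. We prove that the smallest mean stationary delay, over all activation and de-activation functions, is of exact order $(1-\rho)^{-(2-1/M)}$ as the load $\rho$ tends to one.

This order is attained by a monotone rule tuned to the load. Up to a polylogarithmic factor, it is also attained by a single non-monotone rule that depends only on $M$. For $M\ge3$, no rule that is both monotone and load-independent has delay $o((1-\rho)^{-2})$. Finally, on every graph that is not a disjoint union of cliques, there are loads at which all queue-based rules are polynomially worse than centralized scheduling.

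## 1 Introduction

In a wireless network without a central controller, the nodes must settle among themselves who transmits when. Under the Carrier-Sense Multiple-Access (CSMA) protocol they do so by listening: a node counts down a random back-off time while its interferers are silent. This mechanism can carry the same traffic as the centralized MaxWeight algorithm of Tassiulas & Ephremides [17], provided its parameters are adapted to the load or to the queue lengths, see Jiang & Walrand [6] and Shah & Shin [14].

The picture for delay is less favorable. At load $\rho=1-\varepsilon$, MaxWeight has mean delay $O(1/\varepsilon)$. Bouman, Borst & van Leeuwaarden [2] showed that logarithmic queue-based rules have delays exponential in $1/\varepsilon$. They also showed that fixed back-off rates give delays of order at least $\varepsilon^{-(M-1)}$ on complete partite graphs with largest component size $M$. They asked whether the mechanism itself or the choice of rule is to blame. Their bounds leave this open, because for aggressive rules they only give the order $1/\varepsilon$.

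The closest work on aggressive rules is by Simatos, Bouman & Borst [16]. In a slotted model with two groups of nodes, they proved that the exhaustive rule of Feuillet *et al.* [4] has delay exponent 2. The cause is a *lingering effect*: some nodes keep the medium after the others in their group have run empty. They conjectured that this effect can occur on any non-complete graph.

Other work concerns specific rules as well. Ghaderi *et al.* [5] showed that aggressive rules can be unstable, and Castiel *et al.* [3] derived heavy-traffic limits for polynomial rules on complete graphs. Transition times on partite graphs were studied in [1, 18]. The low-delay schemes in [10, 11] use memory or synchronization, which queue-based rules do not have. The hardness result of Shah *et al.* [15] concerns growth in the number of nodes rather than in the load.

In the present paper we answer the question of [2] for complete partite graphs. We prove a lower bound for *all* queue-based rules, which may be non-monotone, node-dependent and tuned to the load, and we construct rules that match it. The table summarizes the outcome for a fixed graph with $M\ge2$, a fixed bound on the back-off rates, and arrival rates that are equal within components and bounded away from zero.

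| Class of rules | Best mean delay | Reference |
|---|---|---|
| Fixed rates | at least of order $\varepsilon^{-(M-1)}$ | [2] |
| Monotone and load-independent, $M\ge3$ | $O(\varepsilon^{-2})$, but not $o(\varepsilon^{-2})$ | Theorems 5.4, 6.1 |
| Load-independent | $\varepsilon^{-(2-1/M)}$, up to a factor $\log^6(1/\varepsilon)$ | Theorems 4.1, 6.5 |
| All queue-based rules | of exact order $\varepsilon^{-(2-1/M)}$ | Theorems 4.1, 5.4 |

Thus superlinear delay is inherent to the mechanism, while quadratic delay is not. Without a bound on the back-off rates, the exponent in the last row becomes $2-1/(M-1)$. With bounded rates, we also prove a lower bound of order $\varepsilon^{-11/10}$ for suitable loads on every connected non-complete graph. This establishes a form of the conjecture in [16] for all rules at once.

The exponent has a simple heuristic explanation. The nodes of a component can only hand over the medium by being silent simultaneously, and each can afford to waste a fraction $\varepsilon$ of the time. They may use their queue lengths as clocks, but with so little room for correction these clocks drift apart by about $1/\varepsilon$. Suppose each node is silent with probability $p$ over a range of $1/\varepsilon$ queue lengths. A handover then requires $p^M/\varepsilon\approx1$ and wastes $p/\varepsilon$ time units. This is affordable only once every $p/\varepsilon^2=\varepsilon^{-(2-1/M)}$ time units.

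Section 2 describes the model and Section 3 collects preliminary results. Section 4 contains the lower bound and Section 5 the matching load-dependent rule. Load-independent rules are treated in Section 6 and general graphs in Section 7. Section 8 lists some remaining questions.

## 2 Model description

**Network and traffic.** We use the model of [2] with unit transmission rates. The nodes $1,\dots,N$ are the vertices of an interference graph, and adjacent nodes cannot be active together. Packets arrive at node $i$ as a Poisson process of rate $\lambda_i>0$. We write $L_i$ for its queue length, also called its level, and $U_i\in\{0,1\}$ for its activity state.

**Queue-based rules.** An inactive node $i$ without active neighbors activates at rate $f_i(L_i)$. An active node completes transmissions at rate 1, sending dummy packets if it is empty. At a completion $L_i$ is replaced by $l=(L_i-1)^+$, and the node releases the medium with probability $\psi_i(l)$. The process $(U,L)$ is Markov, and $\mathcal G$ denotes its generator.

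A *rule* is any collection of functions $f_i:\mathbb N_0\to[0,\infty)$ and $\psi_i:\mathbb N_0\to[0,1]$. It has *back-off rates at most* $\nu\in[1,\infty]$ if all $f_i\le\nu$. It is *monotone* if all $f_i$ are non-decreasing and all $\psi_i$ are non-increasing.

**Performance measure.** Let $Q=\sum_i\mathbb EL_i$ in steady state, with $Q=\infty$ if there is no stationary distribution. By Little's law the mean delay is $Q/\sum_i\lambda_i$. Our lower bounds hold for every stationary distribution, and the rules that we construct have exactly one.

**Complete partite graphs.** Here the nodes form components $V_1,\dots,V_K$, $K\ge2$, and two nodes are adjacent exactly when they lie in different components. Put
$$M=\max_k|V_k|,\qquad \rho=\sum_k\max_{i\in V_k}\lambda_i=1-\varepsilon<1 .$$
We assume that all $\lambda_i\ge\kappa$ for a fixed $\kappa>0$, so that also $1-\lambda_i\ge\kappa$. The load is *balanced* if $\lambda_i$ is constant on each component. For $M\ge2$ define
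$$p=\max\{(\varepsilon/\nu)^{1/M},\ \varepsilon^{1/(M-1)}\}.\tag{1}$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $N$ and $\kappa$ and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 Preliminary results

The lower bounds only use the following local structure.

**Assumption 3.1.** The graph contains an independent set $J$ of $M\ge2$ nodes with a common arrival rate $\lambda\ge\kappa$. It also contains a clique $\mathcal C$, with total arrival rate $\lambda_{\mathcal C}\ge\kappa$, whose nodes are adjacent to all nodes of $J$. Moreover, $\lambda+\lambda_{\mathcal C}=1-\varepsilon$.

We call the nodes of $J$ *twins* if they have the same neighbors. A complete partite graph with balanced load and $M\ge2$ satisfies the assumption with twins: take a largest component for $J$, and one node from every other component for $\mathcal C$.

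Let $Y=\max_{j\in J}U_j$, except in Section 7, where we take $Y=1-\sum_{i\in\mathcal C}U_i$. Define
$$I_j=Y-U_j\mathbf 1\{L_j>0\}\in\{0,1\},\qquad\tau=\inf\{t\ge0:Y(t)=0\},\qquad v=1-\lambda\ge\kappa .$$
Thus $I_j$ indicates that node $j$ is wasting time.

**Lemma 3.1.** *In steady state, for either choice of $Y$ and all $j\in J$, we have $\mathbb EI_j\le\varepsilon$ and $\mathbb P(\tau>0)\ge\kappa$. There are martingales $\xi_j$ with $\mathbb E\xi_j(t)^2\le2t$ such that*
$$L_j(t)=L_j(0)-vt+\int_0^tI_j\,ds+\xi_j(t),\qquad t\le\tau .\tag{2}$$
*Moreover,*
$$\mathbb P(\tau>T)\le\frac{\mathbb EL_j+\varepsilon T+\sqrt{2T}}{\kappa T}.\tag{3}$$

**Proof** Applying the generator to $\min(L_i,n)$ and letting $n\to\infty$ gives $\mathbb P(U_i=1,L_i>0)=\lambda_i$. No node of $\mathcal C$ is active when $Y=1$, so $\lambda\le\mathbb EY\le1-\lambda_{\mathcal C}=\lambda+\varepsilon$. This proves the first two claims. Queue $j$ moves up at rate $\lambda$ and down at rate $Y-I_j$, which gives (2). Since $L_j(T)\ge0$, Markov's inequality yields (3). ∎

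The next lemma shows that the differences between the queues are spread over a range of order $1/\varepsilon$ under any rule. It is similar in spirit to Krylov's estimates for controlled diffusions [9]. Let $P_s$ denote convolution on $\mathbb R^J$ with the centered Gaussian density of variance $s$ in each coordinate. Call a function *shift-invariant* if it is unchanged when the same number is added to all coordinates.

**Lemma 3.2.** *In steady state, for measurable shift-invariant $\phi:\mathbb R^J\to[0,1]$ and $1\le s\le t$,*
$$\mathbb E\,P_s\phi(L_J)\le C\big(\sup P_t\phi+\varepsilon\sqrt t+s^{-1/2}\big).$$

**Proof** The function $g=P_r\phi$ is shift-invariant, so $\sum_j\partial_jg=0$. Its derivatives of order $n\le3$ are bounded by $Cr^{-n/2}$. Stationarity gives
$$\mathbb E\sum_{j\in J}\Big[\lambda\big(g(L_J+e_j)-g(L_J)\big)+(Y-I_j)\big(g(L_J-e_j)-g(L_J)\big)\Big]=0 .$$
The terms with $I_j$ contribute at most $C\varepsilon r^{-1/2}$ in absolute value. In the Taylor expansion of the others, the first-order terms cancel. Hence
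$$\big|\mathbb E\,(\lambda+Y)\tfrac12\Delta P_r\phi(L_J)\big|\le C(\varepsilon r^{-1/2}+r^{-3/2}).$$
Now use $\partial_rP_r\phi=\frac12\Delta P_r\phi$, integrate over $r\in[s,t]$, and note that $\kappa\le\lambda+Y\le2$. ∎

While one twin is active, all neighbors of $J$ are blocked. Given an initial state with $Y=1$, the twins therefore evolve up to time $\tau$ as independent *isolated* nodes, that is, nodes without neighbors. We continue these isolated processes beyond $\tau$.

Let $\Gamma_j(t)$ be a condition on the path of isolated node $j$ before time $t$. Let $q_j(t)$ be the probability that $\Gamma_j(t)$ holds and $j$ is inactive at time $t$. Let $r_j(t)\le1$ be the mean rate at time $t$ of releases of $j$ at which $\Gamma_j(t)$ holds.

**Lemma 3.3.** *For twins and any initial state with $Y=1$,*
$$\mathbb P\big(\tau<\infty,\ \Gamma_j(\tau)\text{ for all }j\big)\le\sum_{i\in J}\int r_i(t)\prod_{j\ne i}q_j(t)\,dt .\tag{4}$$
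*If $\Gamma_j(t)$ implies that an isolated node $j$ has been inactive for at most $w\ge1$ time units in $[0,t]$, and $f_j\le\nu$, then from any initial state*
$$\int q_j\,dt\le w,\qquad\int r_j\,dt\le2\nu w .\tag{5}$$

**Proof** At time $\tau$ one node releases while all others are inactive. By independence, the right side of (4) is the expected number of such epochs at which all conditions hold. The first bound in (5) is immediate. For the second, any two releases are separated by an activation, and the expected number of activations in the first $w$ units of inactivity is at most $\nu w$. ∎

We also use three standard facts.

- *Foster–Lyapunov bound* [12]. Consider a countable Markov chain $(Z_n)$ with a state that is reachable from all others. Suppose $\mathbb E_zV(Z_1)-V(z)\le b-g(z)$, where $V,g\ge0$ and $g$ has finite sublevel sets. Then there is a unique stationary distribution, and under it $\mathbb Eg\le b$.
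- *Khasminskii's lemma* [7]. If $\omega\ge0$ is a function of a Markov process and $\mathbb E\int_0^t\omega\,ds\le\frac12$ from every state, then $\mathbb E\exp\int_0^t\omega\,ds\le2$ from every state.
- *Entropy inequality* [8]. If $\tilde{\mathbb P}$ has relative entropy at most $h$ with respect to $\mathbb P$, then $\mathbb P(E)\ge\exp(-(h+\log2)/\tilde{\mathbb P}(E))$.

## 4 Arbitrary queue-based strategies

In this section we prove the general lower bound. A rule may place its releases at arbitrary levels. We show that, wherever they are placed, only a sparse set of queue length differences allows them to coincide. By Lemma 3.2 the process is rarely in such a set.

**Theorem 4.1.** *Suppose that Assumption 3.1 holds with twins, and let $\nu\in[1,\infty]$. For $\varepsilon\le c$, every rule with back-off rates at most $\nu$ has*
$$Q\ge c\,p\,\varepsilon^{-2}.$$

**Proof** We will choose $\eta$ small, then $\delta<\eta$ small, and then $\varepsilon$ small. Put $T=\delta p/\varepsilon^2$ and $t_0=\eta/\varepsilon$, so that $\delta/\varepsilon\le T\le\varepsilon^{-2}$. Suppose that the process is stationary with $\mathbb EL_j\le\eta T$ for all $j\in J$. We derive a contradiction.

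*Step 1: discarding unlikely events.* By (3), $\mathbb P(\tau>T)\le C\eta$. The process $Y$ drops to zero at rate at most 1, and only when exactly one twin is active, in which case $\sum_jI_j\ge1$. Hence $\mathbb P(0<\tau\le t_0)\le M\eta$.

For all $k\ge0$ with $T_k=2^{-k}T\ge t_0$, define
$$\Lambda_k=(k+1)^2/\eta,\qquad w_k=\Lambda_k\varepsilon T_k\in[1,\Lambda_k\sqrt{T_k}].$$
By the inequalities of Markov and Doob, with probability at least $1-C\eta$ we have for all $j$ and $k$ that
$$L_j(0)\le T,\qquad\int_0^{T_k}I_j\,ds\le w_k,\qquad\sup_{t\le T_k}|\xi_j(t)|\le\Lambda_k\sqrt{T_k}.\tag{6}$$
Let $E_k$ be the event that (6) holds and $T_k/2<\tau\le T_k$. These events are disjoint, and for small $\eta$,
$$\sum_k\mathbb P(E_k)\ge\kappa/2 .\tag{7}$$
If $M=2$ and $p=\varepsilon$, then $T<t_0$ and the sum is empty, a contradiction. By (1), two cases remain:

- (a) $\nu p^M=\varepsilon$;
- (b) $p^{M-1}=\varepsilon$ and $M\ge3$.

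*Step 2: a shift-invariant bound on the probability of $E_k$.* Fix $k$ and an initial state with $L_J(0)=x$ from which $E_k$ is possible. Put $n=\lfloor vT_k/8\rfloor$ and $d=2\Lambda_k\sqrt{T_k}$. For small $\varepsilon$ we have $d\le n$ for all $k$, because $T_k\ge t_0$ and $2^k\le1/(\eta\varepsilon)$.

Let $a_j$ be the multiple of $n$ in $(x_j-2n,x_j-n]$, and let $\sigma_j$ be the time at which isolated node $j$ first reaches level $a_j$. On $E_k$, (2) gives $|L_j(t)-x_j+vt|\le d$ for $t\le\tau$. Hence $0<a_j\le T$ and $\sigma_j<T_k/2<\tau$. Fix any $y\in\mathbb R^J$ with $\|y-x\|_\infty\le\sqrt{t_0}$. Since $\sqrt{t_0}\le d$, on $E_k$ we also have
$$|\sigma_j-(y_j-a_j)/v|\le2d/v.\tag{8}$$

Up to time $\sigma_j$ the node has at least $n$ sojourns in active states. Given its sequence of transitions, all sojourn times are independent, and those in active states are exponential with rate $1+\lambda$, whatever the rule. So $\sigma_j$ has a conditionally independent Gamma$(n,1+\lambda)$ summand, and its density is at most $C/\sqrt n$. Restricted to (8), this density is at most $\mathcal K(\cdot-(y_j-a_j)/v)$, where
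$$\mathcal K=Cn^{-1/2}\mathbf 1_{[-2d/v,\,2d/v]},\qquad\int\mathcal K\le C\Lambda_k .$$

Consider isolated node $j$ started at level $a$, and inactive with probability $\psi_j(a)$. Let $q_j^a,r_j^a$ be the functions of Lemma 3.3 for the condition that $0\le t\le T_k$ and that the node has been inactive for at most $w_k$ time units. Set
$$\bar q_j(t)=\sum_a(\mathcal K*q_j^a)(t+a/v),\qquad\bar r_j(t)=\sum_a(\mathcal K*r_j^a)(t+a/v),$$
where $a$ ranges over the multiples of $n$ in $(0,T]$. These functions do not depend on the initial state.

Let $\Gamma_j(t)$ require (8), that $0<t-\sigma_j\le T_k$, and that $j$ is inactive for at most $w_k$ time units in $[\sigma_j,t]$. On $E_k$ all $\Gamma_j(\tau)$ hold. The strong Markov property at $\sigma_j$ gives $q_j(t)\le\bar q_j(t-y_j/v)$ and $r_j(t)\le\bar r_j(t-y_j/v)$. By (4), the conditional probability of $E_k$ is at most
$$F_k(y)=\sum_{i\in J}\int_{\mathbb R}\bar r_i(t-y_i/v)\prod_{j\ne i}\bar q_j(t-y_j/v)\,dt .$$
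In case (b) we use $r_i\le1$ instead, and define $F_k$ without the factor $\bar r_i$. In both cases $F_k$ is shift-invariant.

*Step 3: averaging.* Put $\mu_k=\Lambda_kw_k=\Lambda_k^22^{-k}\delta p/\varepsilon$. The sum defining $\bar q_j$ has at most $C2^k$ terms, each of integral at most $C\mu_k$ by (5). The terms are supported on intervals of length at most $CT_k$, spaced $n/v\ge cT_k$ apart. Hence
$$\int\bar q_j\le C2^k\mu_k,\qquad\int\bar r_j\le C\nu2^k\mu_k,$$
and the integral of $\bar q_j$ over any interval of length $t_0\le T_k$ is at most $C\mu_k$.

The operator $P_{t_0^2}$ smooths each factor in $F_k$ separately. By the last observation, each smoothed $\bar q_j$ is at most $C\mu_k/t_0$. Integrating one factor and bounding the others, we obtain
$$P_{t_0^2}F_k\le\begin{cases}C\nu2^k\mu_k(\mu_k/t_0)^{M-1}&\text{in case (a)},\\ C2^k\mu_k(\mu_k/t_0)^{M-2}&\text{in case (b)}.\end{cases}$$
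In both cases the right side is at most $C_\eta\delta(k+1)^{4M}2^{-k}$, with $C_\eta$ depending only on $N,\kappa,\eta$. So $\phi=\min(1,\sum_kF_k)$ satisfies $P_{t_0^2}\phi\le C_\eta\delta$.

By Step 2, the conditional probability of $\bigcup_kE_k$ is at most $\phi(y)$ for every $y$ within distance $\sqrt{t_0}$ of $x$. For $s=\varepsilon^{-1/2}$ and small $\varepsilon$, it is therefore at most $2P_s\phi(x)$. Lemma 3.2 now gives
$$\sum_k\mathbb P(E_k)\le C(C_\eta\delta+\eta+\varepsilon^{1/4}),$$
which contradicts (7). Hence $Q>\eta\delta p/\varepsilon^2$. ∎

Note that the proof places no restriction on the rules used outside $J$, or on the rest of the graph.

## 5 Load-dependent strategies

We now show that Theorem 4.1 is sharp on complete partite graphs. Replacing $\nu$ by $\min\{\nu,\varepsilon^{-1/(M-1)}\}$ does not change $p$, so we may assume
$$\nu p^M=\varepsilon,\qquad\nu p\le1 .$$
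We take $\varepsilon$ so small that $p\le\kappa/2$. With $D=\lceil6N^2/\varepsilon\rceil$, the *threshold rule* is given at every node by
$$f(l)=\nu\mathbf 1\{l\ge1\},\qquad\psi(l)=\begin{cases}1,&l=0,\\ \nu p,&1\le l\le D,\\0,&l>D.\end{cases}$$
Taking $\nu=1$ and $p=0$ instead gives the *exhaustive rule*, which we treat alongside it. Both rules are monotone. States with an active empty node cannot be entered, and we discard them.

Time splits into idle intervals and *activity periods*, during which some node of one component is active. We write $\ell_{\max}$ and $\ell_{\min}$ for the largest and smallest queue in the active component.

For each component we use the smoothed maximum (see Nesterov [13])
$$S(x)=\frac D2+\max_\pi\Big\{\pi\cdot x-\frac D2\|\pi\|_2^2\Big\},$$
where $\pi$ ranges over probability vectors. The function $S$ is non-decreasing, and $\max x\le S(x)\le\max x+D/2$. Its gradient is the maximizer $\pi$, which is the Euclidean projection of $x/D$ on the simplex. Thus $\pi$ is $1/D$-Lipschitz and has the form $\pi_i=(x_i/D-z)^+$ for some $z$. In particular, $\pi_i=0$ if $x_i\le\max x-D$. Define
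$$\Psi=\sum_{k=1}^KS(L_{V_k})+\frac1\nu\sum_{i=1}^N\pi_i(1-U_i).$$

**Lemma 5.1.** *We have $\mathcal G\Psi\le-\varepsilon+3N^2/D+\omega$, where $\omega=1$ in idle states and otherwise*
$$\omega=p\,\mathbf 1\{\ell_{\max}\le2D\}+\mathbf 1\{\ell_{\min}\le1,\ \ell_{\max}\le D\}.$$

**Proof** Queue lengths change at total rate at most $2N$. The second-order terms of $S$ and the changes in $\pi$ therefore contribute at most $3N^2/D$. To first order, arrivals contribute $\sum_i\lambda_i\pi_i\le\rho$. This settles the idle states.

If component $A$ is active, each non-empty node $i\in A$ contributes $-\pi_i$, through completions if it is active and through activation if it is not. Releases contribute $\pi_iU_i\psi(L_i-1)/\nu$. Since $\sum_{i\in A}\pi_i=1$, the first-order terms total at most
$$-\varepsilon+\sum_{i\in A}\pi_i\big[\mathbf 1\{L_i=0\}+U_i\psi(L_i-1)/\nu\big].$$
The bracket is at most 1 if $L_i\le1$, at most $p$ if $2\le L_i\le D+1$, and zero otherwise. Finally, $\pi_i>0$ implies $\ell_{\max}\le L_i+D-1$. ∎

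**Lemma 5.2.** *(i) From a state with $\ell_{\max}\le x$, the activity period ends within expected time $C(x+1)$. Hence any period spends expected time at most $C(x+1)$ in such states.*

*(ii) Under the threshold rule, any period spends expected time at most $C/(\nu p^{M-1})$ in states with $\ell_{\min}\le1$ and $\ell_{\max}\le D$.*

**Proof** Suppose that from each state of some set, the period ends within one time unit with probability at least $q$. Then the expected time spent in that set is at most $1/q$. We use this twice.

(i) Let $Z_i=L_i+(1-U_i)/\nu$ and $R=(\sum_{i\in A}Z_i^2)^{1/2}$. If $L_i\ge2$, then $\mathcal GZ_i\le\lambda_i-1+p\le-\kappa/2$. Hence $\mathcal GR^2\le-\kappa R+C$. By concavity of the square root, $\mathcal GR\le-\kappa/4$ outside a bounded set, and $\mathcal GR\le C$ inside it. From this set, with probability at least $c$, no packets arrive and all queues of $A$ empty within one time unit. Dynkin's formula gives the claim.

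(ii) Treat the nodes of $A$ as isolated, so that the period ends when they are first all inactive. With probability at least $c$, the following occurs: no packets arrive in $[0,1]$, a shortest queue is empty at time $1/2$, and all other non-empty nodes are active by then without having completed a transmission.

Suppose that $n$ nodes are then active, with $1\le n\le M-1$. With probability at least $c\nu^{1-n}$, their next completions fall in $[1/2,1]$ and within $1/\nu$ of each other. With probability at least $(\nu p/e)^n$, they all release and stay inactive for $1/\nu$ time units. So we may take $q=c\nu p^{M-1}$. ∎

**Lemma 5.3.** *Let $x\ge4KD$, and let $\zeta$ be a stopping time before which $\Psi>x$. The expected number of activity periods that meet $[0,\zeta)$, and the expected idle time in $[0,\zeta)$, are at most $C(1+\mathbb E\zeta/x)$.*

**Proof** Before $\zeta$, the longest queue exceeds $D+x/(2K)$. In an idle state its node activates at rate $\nu\ge1$, out of a total rate of at most $N\nu$. It then cannot release before completing $x/(2K)$ packets, so with probability at least $1/2$ the period lasts at least $x/(4K)$. At most $1+4K\zeta/x$ such long periods start before $\zeta$. ∎

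**Theorem 5.4.** *Consider a complete partite graph with $M\ge2$, and let $\nu\in[1,\infty]$ and $\varepsilon\le c$. The threshold rule has $Q\le Cp\,\varepsilon^{-2}$. For balanced loads, the infimum over all rules with back-off rates at most $\nu$ therefore satisfies*
$$\inf Q\asymp\max\big\{\nu^{-1/M}\varepsilon^{-(2-1/M)},\ \varepsilon^{-(2-1/(M-1))}\big\}.$$
*The exhaustive rule has $Q\le C\varepsilon^{-2}$. On a complete graph it has $Q\le C/\varepsilon$, with $C$ depending only on $N$.*

**Proof** By Lemma 5.2, the expected integral of $\omega$ over an activity period is at most $Cw$, where $w=p/\varepsilon$ for the threshold rule and $w=1/\varepsilon$ for the exhaustive rule. On a complete graph the exhaustive rule spends expected time at most 1 per period at level 1. There we can take $w=1$, and $\kappa$ plays no role.

Let $x=aw/\varepsilon$ for a large constant $a$, and let $\Omega=\int_0^x\omega\,ds$. Suppose first that $\Psi(0)\ge10Nx$. For $\Psi$ to fall to $x$ by time $x$, at least $8Nx$ completions are needed, which has probability at most $1/x$. Lemma 5.3 thus gives $\mathbb E\Omega\le Cw$, with $C$ independent of $a$. Since $\omega\le2$, also $\mathbb E\Omega^2\le Cxw$.

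By Lemma 5.1,
$$\Psi(x)-\Psi(0)\le W:=-\varepsilon x/2+\Omega+\xi,$$
where $\xi$ is a martingale increment with variance at most $Cx$. Fix $a$ so large that $\mathbb EW\le-\varepsilon x/4$. Then $\mathbb EW^2\le Cxw$.

Put $g=(\Psi-20Nx)^+$. Since $g(x)^2\le(g(0)+W)^2$,
$$\mathbb E\,g(x)^2-g(0)^2\le-\tfrac12\varepsilon x\,g(0)+Cxw .$$
This also holds if $\Psi(0)<10Nx$. In that case $g(0)=0$, and $g(x)$ is at most the excess of the number of arrivals over $9Nx$.

The empty state is reachable from every state. The Foster–Lyapunov bound, for the process sampled at multiples of $x$, gives $\mathbb Eg\le Cw/\varepsilon$ in steady state. Hence $Q\le N\mathbb E\Psi\le Cw/\varepsilon$. The matching lower bound is Theorem 4.1. ∎

In particular, for balanced loads and $M\ge3$, even arbitrarily fast back-off does not give linear delay.

## 6 Load-independent strategies

The threshold rule needs to know $\varepsilon$. In this section we show that a fixed monotone rule cannot improve on the exhaustive rule when $M\ge3$ and back-off rates are bounded. We then construct a fixed non-monotone rule that attains the exponent $2-1/M$.

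### Monotone rules

**Theorem 6.1.** *Fix a monotone rule. Consider a family of loads, one for every small $\varepsilon$, that satisfies Assumption 3.1 with the same set of twins. If $M\ge4$, or if $M=3$ and the back-off rates are bounded, then $\limsup_{\varepsilon\downarrow0}\varepsilon^2Q>0$.*

**Proof** Here constants may depend on the rule. Suppose that $\varepsilon^2Q\to0$.

For $j\in J$, the set $\{Y=1,\ U_j=0,\ L_j\le l\}$ has probability at most $\varepsilon$, and is left at rate at most $f_j(l)+2$. It is entered at rate at least $\psi_j(l)$ when $j$ and another twin are active and $1\le L_j\le l$. Balancing the flows gives
$$\psi_j(l)(\lambda-Q/l-\varepsilon)\le\varepsilon(f_j(l)+2).$$
The function $f_j$ is not identically zero, since node $j$ would otherwise be unstable, and it is non-decreasing. Taking $\varepsilon=l^{-1/2}$, we find for large $l$ that
$$\psi_j(l)/f_j(l)\le Cl^{-1/2}.\tag{9}$$

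Put $d=\lceil\eta/\varepsilon\rceil$, $T=\delta/\varepsilon^2$ and $w=\sqrt\delta/\varepsilon$, with $\eta$ small and $\delta$ much smaller. Apply Lemma 3.2 with $s=1$ and $t=\eta/\varepsilon^2$ to the indicator that two coordinates are within $4d$ of each other. (The term $s^{-1/2}$ is made $o(1)$ by taking $s=\varepsilon^{-1/2}$ instead, which is still much smaller than $d^2$.) It follows that two twins have initial levels within $3d$ with probability at most $C\sqrt\eta+o(1)$.

Combined with Lemma 3.1, this shows that with probability at least $\kappa/2$:

- all twins are initially active, with levels more than $3d$ apart;
- $\tau\le T$;
- $\int_0^TI_j\,ds\le w\le d/4$ and $\sup_{t\le T}|\xi_j(t)|\le d/4$ for all $j$.

By (2), all twins except the initially lowest one, $j_0$, then stay above level $d$ until $\tau$.

Let $\Gamma_j(t)$ require at most $w$ units of inactivity and, for $j\ne j_0$, that the level has stayed above $d$. For $j\ne j_0$ we have $q_j(0)=0$ and $q_j'\le\psi_j(d)-f_j(d)q_j$. So $q_j\le Cd^{-1/2}$ by (9). If the back-off rates are bounded, then also $r_j\le\psi_j(d)\le Cd^{-1/2}$.

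Under either hypothesis, every term in (4) has two factors bounded by $Cd^{-1/2}$, and a third with integral at most $Cw$ by (5). Thus $\kappa/2\le Cw/d\le C\sqrt\delta/\eta$, which fails for small $\delta$. ∎

The theorem covers the rule $f(l)=l$, $\psi\equiv1$ with $M=5$ that was simulated in [2], where the available lower bound was linear.

### A non-monotone rule

We now return to complete partite graphs and let each node store an estimate of the load in its own queue length. The idea is to stack threshold rules for ever higher loads on top of each other, separated by walls that are easy to cross upwards and hard to cross downwards.

Let $\alpha=2-1/M$ and $b_1=0$. For $j\ge2$ define
$$b_j=j!,\qquad H_j=\lceil b_j^{1/\alpha}\rceil,\qquad p_j=H_j^{-1/M},\qquad w_j=p_jH_j,\qquad u_j=j^2w_j .$$
The levels $b_j$ are the *walls*. The *wall rule* has $f=0$ at the walls and $f=1$ elsewhere, and
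$$\psi(0)=1,\qquad\psi(b_j)=1-e^{-u_j},\qquad\psi(l)=p_j\ \text{ for }b_j<l\le b_j+H_j\qquad(j\ge2),$$
with $\psi=0$ at all other levels.

A node is in *block* $j$ if it is inactive with $b_j\le L_i<b_{j+1}$, or active with $b_j<L_i\le b_{j+1}$. Its *offset* is then $L_i-b_j$. Offsets move like queue lengths under a threshold rule, with two exceptions:

- In a *climb*, an arrival takes the node to the next block, and its offset drops to 0 or 1.
- In a *slip*, a node at offset 1 completes a packet without releasing. This has rate $e^{-u_j}$, and takes it to block $j-1$ with offset $b_j-b_{j-1}$.

*Stage* $k$ lasts as long as $2b_{k-1}<\max_iL_i<b_{k+1}$. In the next three lemmas, $k$ exceeds a large constant and the process is stopped at the end of the stage. A state is *regular* if all nodes are in blocks $k-2$, $k-1$ or $k$.

Write $B,H,w,u$ for $b_k,H_k,w_k,u_k$, and put $D=\lfloor H/k^2\rfloor$ and $m=kH$. Then
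$$B\asymp wH\asymp uD,\quad w\le D\le\tfrac12H_{k-2},\quad\sqrt B\le H,\quad m^2/B\le Cu,\quad\sum_{j\le k}u_j\le Cu .$$
Moreover, $w$ and $u_{k-2}$ exceed a fixed positive power of $B$. We define $\Psi$, $\ell_{\max}$ and $\ell_{\min}$ as in Section 5, with $\nu=1$, with this $D$, and with offsets in place of queue lengths.

**Lemma 6.2.** *There are a constant $C_0$ and a function $0\le\omega\le C$ such that, for $0<\theta\le1/(4D)$,*
$$\mathcal Ge^{\theta\Psi}\le\theta e^{\theta\Psi}(-\varepsilon+C_0/D+\omega),\tag{10}$$
*and the following hold from every state.*

*(i) If $x\ge4KH$ and $\Psi>x$ before the stopping time $\zeta$, then*
$$\mathbb E\int_0^\zeta\omega\,\mathbf 1\{\text{regular}\}\,ds\le Cw(1+\mathbb E\zeta/x).$$

*(ii) If $\sigma$ is the first time that $\Psi\le\sqrt kB$, and $t\le B^2$, then $\mathbb E\int_0^{t\wedge\sigma}\omega\,ds\le C(D+t/H)$.*

**Proof** We follow Lemma 5.1. A climb of node $i$ does not increase $S$, and raises the other weights by at most $\pi_i$ in total. So it increases $\Psi$ by at most $\pi_i$, the amount already charged for an arrival. Passing to the exponential adds $C\theta$ to the drift from transitions other than slips.

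A slip at wall $j\le k$ increases $\Psi$ by at most $b_j+1$. Since $b_j/u_j\le H_j/j^2\le2D$, it adds at most $Cb_je^{-u_j/2}$ to the bracket in (10). If $b_j>D$, this is at most $C/D$. If $b_j\le D$, it is at most $C$, and the slip changes $\Psi$ only if $\ell_{\max}\le2D$. Hence (10) holds with $\omega=1$ in idle states, and otherwise
$$\omega=\sum_jp_j\mathbf 1\{\ell_{\max}\le H_j+D\}+C\,\mathbf 1\{\ell_{\min}\le1,\ \ell_{\max}\le2D\}.$$
The sum runs over the blocks $j\ge2$ that contain a node of the active component.

Lemma 5.2(i) remains valid for offsets. Indeed, climbs lower $Z_i$, slips add at most $N\sup_j(b_j+1)^2e^{-u_j}\le C$ to $\mathcal GR^2$, and release probabilities above $\kappa/2$ occur only at bounded offsets. So the expected integral of $\omega$ over a period is at most $C\sum_{j\le k}p_j(H_j+D)+CD\le CD$.

In regular states, all occupied blocks have $H_j\ge2D$ and $p_j\ge p_k$, so the proof of Lemma 5.2(ii) applies. Regular states therefore contribute at most $C(w+p_k^{1-M})=2Cw$ per period.

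Lemma 5.3 remains valid for $x\ge4KH$. The only change is that the node with the largest offset could climb. But with probability $1-\lambda_i\ge\kappa$, a continuously active node never rises above its initial level. So it still stays active for time $x/(4K)$ with probability at least $c$. This proves (i).

For (ii), start from an idle state before $\sigma$. With probability at least $c$, the following occurs unless the process is stopped first. The next period lasts at least $c\sqrt kB$, and lifts all nodes of the other components to levels above $3B$. One of those nodes starts the following period and stays active for time $B/2$. By then all levels exceed $cB>b_{k-2}$, so the state is regular.

Thus the expected number of periods until a regular state is at most $C$, and they cost at most $CD$ in expectation. Regularity is lost before time $t$ with probability at most $Nte^{-u_{k-2}}$, and this event contributes at most 1. Part (i) with $x=B$ bounds the rest. ∎

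**Lemma 6.3.** *Let $\sigma$ be a hitting time, $a>0$ and $C_1\ge1$. Suppose that before $\sigma$, (10) holds with $-a$ in place of $-\varepsilon+C_0/D$. Suppose also that, for $t=8C_1D/a$ and from every state,*
$$\mathbb E\int_0^{t\wedge\sigma}\omega\,ds\le C_1D+at/8 .$$
*Then $\mathbb P(\sup_{s\le\sigma}\Psi(s)\ge\Psi(0)+y)\le4e^{-y/(8C_1D)}$.*

**Proof** Let $\theta=1/(4C_1D)$ and $\Omega(s)=\int_0^{s\wedge\sigma}\omega$. Then $\theta\,\mathbb E\Omega(t)\le1/2$ and $\theta at=2$. Khasminskii's lemma and the Markov property give
$$\mathbb E\sup_se^{\theta(\Omega(s)-as)}\le\sum_{n\ge0}2^{n+1}e^{-2n}<3 .$$
Also, $e^{\theta(\Psi(s)-\Psi(0)+as-\Omega(s))}$ is a supermartingale up to $\sigma$. A rise of $\Psi$ by $y$ forces one of these two exponentials to reach $e^{\theta y/2}$. ∎

**Lemma 6.4.** *Suppose $\varepsilon D\ge2C_0$. From any state, stage $k$ has expected duration at most $e^{Cu}$. If it starts with $\max_iL_i\le2B$, then it ends at level $b_{k+1}$ with probability at most $e^{-cku}$.*

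**Proof** We describe three moves, each of which succeeds within time $CB^3$ with probability at least $e^{-Cu}$. If the stage ends during a move, that counts as success. By the entropy inequality, it suffices to obtain success with probability at least $c$ under a modified law of relative entropy at most $Cu$. We use two modifications.

- Multiplying all arrival rates by $1-\gamma$ costs entropy at most $N\gamma^2$ per unit of time. It replaces $\varepsilon$ by a number that is at least $\max(\varepsilon,\gamma)$. We only use $\gamma\le1/2$, so the preceding lemmas still apply.
- Suppressing the releases of one active node at positive levels costs $\log(1/(1-\psi(l)))$ per completion that leads to level $l$. The expected number of such completions is at most $1/\kappa$ for each $l$. The total cost within the stage is thus at most $C\sum_{j\le k}(u_j+w_j)\le Cu$.

*Move 1: reaching a regular state.* Wait for an idle state, which takes expected time at most $CkB$. With probability at least $c$, a node with level above $2b_{k-1}$ starts the next period within one time unit, after an arrival if it is at a wall. Suppress its releases for time $b_{k-1}/2$. With high probability, all nodes in other components reach level $\kappa b_{k-1}/4$.

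Wait again for an idle state, let one of those nodes start the next period, and suppress its releases for time $\kappa b_{k-1}/16$. With high probability all levels now exceed $cb_{k-1}>b_{k-2}$.

*Move 2: from a regular state, reaching a regular state with $\Psi\le m$, while $\Psi$ never exceeds its initial value by more than $m$.* We use at most $k^2$ phases, indexed by decreasing values $x=2^rm$. A phase starts with $\Psi\le2x$, and ends at the time $\sigma$ when $\Psi\le x$ or regularity is lost.

During the phase, multiply the arrival rates by $1-\gamma$, where $\gamma=C_2w/x$. Then (10) holds with $-a=-\gamma/2$ in place of $-\varepsilon+C_0/D$. For a large constant $C_2$, Lemma 6.2(i) gives
$$\mathbb E\int_0^{t\wedge\sigma}\omega\,ds\le C_1D+a\,\mathbb E(t\wedge\sigma)/8\qquad\text{for all }t .$$
Letting $\theta\downarrow0$ in (10) and applying Dynkin's formula, we get $\mathbb E\sigma\le Cx^2/w$. Each phase therefore costs entropy at most $Cw$, and all phases together at most $Ck^2w=Cu$.

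By Lemma 6.3, the probability of a rise by $m$ in some phase is at most $4k^2e^{-ck^3}$. With high probability the total time is at most $B^3$ and no slip occurs, so regularity is kept.

*Move 3: from a regular state with $\Psi\le m$, removing a node $i$ from block $k$.* With probability at least $c$, node $i$ starts a new period within time $Cm$, while all offsets are still at most $Cm$ and no slip has occurred. For the next $B/4$ time units, suppress its releases and multiply the arrival rates by $1-\gamma$, where $\g=C_3m/B$. This costs entropy at most $C(u+m^2/B)\le Cu$.

With high probability no other node slips, and all arrival counts and the number of completions of $i$ are within $m$ of their means. Node $i$ is then in block $k-1$, with offset
$$B-b_{k-1}-\big(1-(1-\gamma)\lambda_i\big)B/4+O(m)\ \ge\ B/2 .$$
Every other node $i'$ has offset at most $(1-\gamma)\lambda_{i'}B/4+Cm\le B/3$, and none of them has entered block $k$. The state is regular. Summing the largest offsets of the components gives, for a large constant $C_3$,
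$$\Psi\le B-b_{k-1}-\gamma B/4+Cm\le B-b_{k-1}-2m .\tag{11}$$

Now perform Move 1 and Move 2, and then alternate Moves 3 and 2. A climb into block $k$ requires an offset of at least $B-b_{k-1}-1$. By (11), no such climb occurs in a Move 2 that follows a Move 3. After at most $N$ rounds, block $k$ is empty and $\Psi\le m$. Then $\max_iL_i\le b_{k-1}+m\le2b_{k-1}$, so the stage has ended.

Thus from any state the stage ends within time $CB^3$ with probability at least $e^{-Cu}$. This proves the first claim.

For the second claim, note that initially $\Psi\le\sqrt kB$. Every excursion of $\Psi$ above this value starts below $\sqrt kB+2B$. To end the stage at level $b_{k+1}$, some excursion must reach $kB-1$. By Lemma 6.2(ii), Lemma 6.3 applies with $a=\varepsilon/2$. So each excursion does this with probability at most $4e^{-ckB/D}\le4e^{-c'ku}$. The expected number of excursions is at most the expected number of transitions, which is at most $3Ne^{Cu}$. For large $k$ the claim follows. ∎

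**Theorem 6.5.** *On a complete partite graph with $M\ge2$, the wall rule is stable for every $\rho<1$, and*
$$Q\le C\,\varepsilon^{-(2-1/M)}\log^6(2/\varepsilon).$$
*The rule depends only on $M$, and has back-off rates at most 1.*

**Proof** Let $k_0$ be the smallest index from which on Lemma 6.4 applies. Then $k_0\le C\log(2/\varepsilon)$ and $H_{k_0-1}\le Ck_0^2/\varepsilon$. Hence $b_{k_0+1}\le Ck_0^6\varepsilon^{-\alpha}$.

Start from the empty state. When $\max_iL_i$ reaches $b_{k_0}$, begin a *run* with stage $k_0$. A stage $k$ is followed by stage $k+1$ or $k-1$, according to the side on which it ends. The run stops when the index drops to $k_0-1$, and we then wait for the next run. Every stage $k$ starts with $\max_iL_i\le2b_k$.

By Lemma 6.4, the index increases with conditional probability at most $1/4$ at each step. So once an index has been reached, its expected number of visits in the run is at most 2. The expected number of stages $k+1$ in a run is therefore at most $4e^{-cku_k}$. Since $u_{k+1}\le C\sqrt k\,u_k$, the expected integral of $\max_iL_i$ over the stages of index above $k_0$ in a run is at most
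$$\sum_{k\ge k_0}4e^{-cku_k}\,e^{Cu_{k+1}}\,b_{k+2}\le C .$$

At all other times $\max_iL_i\le b_{k_0+1}$, and every run starts with an arrival. Hence
$$\frac1t\int_0^t\mathbb E\max_iL_i(s)\,ds\le b_{k_0+1}+C\qquad\text{for all }t .$$
The empty state is reachable from every state, so it is positive recurrent. Fatou's lemma transfers the bound to the stationary distribution. ∎

## 7 Extensions

Without twins, other nodes may interact with the nodes of $J$ individually and help to synchronize them. We now show that, with bounded back-off rates, such help cannot restore linear delay.

**Theorem 7.1.** *Suppose that Assumption 3.1 holds with $J=\{1,2\}$, not necessarily twins, and fix $\nu<\infty$. For $\varepsilon\le c$, every rule with back-off rates at most $\nu$ has $Q\ge c\,\varepsilon^{-11/10}$, where $c$ may also depend on $\nu$.*

**Proof** Take $Y=1-\sum_{i\in\mathcal C}U_i$, and put
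$$T=\delta\varepsilon^{-11/10},\qquad t_0=\eta/\varepsilon,\qquad w=\varepsilon T/\eta .$$
Suppose that $\mathbb EL_j\le\eta T$ for $j=1,2$. As before, we choose $\eta$, $\delta$ and $\varepsilon$ small, in that order.

The clique $\mathcal C\cup\{j\}$ is idle with probability at most $\varepsilon$. Each of its nodes therefore activates, and hence releases, at mean rate at most $\nu\varepsilon$. Together with (3), this gives $\mathbb P(t_0<\tau\le T)\ge\kappa-C\eta$.

Generate the completions of node $j$ by a unit-rate Poisson process $S_j$ with independent uniform marks. A point is a completion if $j$ is active, and a release if in addition its mark is at most $\psi_j$ of the new level. With $A_j$ the arrival process, let
$$\hat L_j(t)=L_j(0)+A_j(t)-S_j(t).$$
Then $L_j-\hat L_j$ counts the points at which no packet left.

With probability at least $1-C\eta$, the following quantities are at most $w$ for both $j$:

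- the inactive time of $j$ in $[0,\tau\wedge T]$;
- the value of $L_j-\hat L_j$ at time $\tau\wedge T$;
- the sum of $\psi_j(l)$ over the levels $l<L_j(0)$ visited in $[0,T]$.

Indeed, the first two have mean at most $\varepsilon T$. Each level in the third is entered by a completion, so its mean is at most the expected number of releases, which is at most $\nu\varepsilon T$. Moreover, with probability $1-o(1)$ we have $\hat L_j(t)+w<L_j(0)$ for all $t\ge t_0/2$. Let $E$ be the intersection of these events with $\{t_0<\tau\le T\}$. Then $\mathbb P(E)\ge\kappa/2$.

Given the initial state, let $\mathcal R_j$ be the set of levels $l<L_j(0)$ with $\sum_{l\le l'<L_j(0)}\psi_j(l')\le w$. For $l\in\mathbb Z$ put
$$\bar\psi_j(l)=\sum_{l'\in\mathcal R_j\cap[l,l+w]}\psi_j(l'),\qquad\text{so that}\qquad\sum_l\bar\psi_j(l)\le2w^2 .$$
*Flag* a point of $S_j$ at a time $t\ge t_0/2$ if its mark is at most $\bar\psi_j(\hat L_j(t))$.

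Given the initial state, the flagged points of nodes 1 and 2 are independent, whatever the other nodes do. The random walk $\hat L_j$ spends expected time at most $1/v$ at each level, and $\max_l\mathbb P(\hat L_j(t)=l)\le C/\sqrt t$. So the flagged points of a node have expected number at most $Cw^2$, and intensity at most $Cw^2/\sqrt{t_0}$.

On $E$, both nodes are inactive at time $\tau$. Both have therefore released in $[\tau-w,\tau]$, and these releases are flagged. Hence
$$\kappa/2\le Cw^2\cdot2w\cdot\frac{w^2}{\sqrt{t_0}}\le C\delta^5\eta^{-11/2},$$
which fails for small $\delta$. ∎

The capacity region is the convex hull of the incidence vectors of the independent sets. Say that the arrival rates have *slack* $s$ if they remain in this region when $s$ is added to each of them.

**Corollary 7.2.** *Fix a graph and $\nu<\infty$. Rules with back-off rates at most $\nu$, possibly tuned to the load, can achieve $Q=O(1/s)$ uniformly over all arrival rates with slack $s$ if and only if the graph is a disjoint union of cliques.*

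**Proof** On a union of cliques, use the exhaustive rule and Theorem 5.4, whose proof also covers a single node and does not need $\varepsilon$ small in this case. Any other graph contains two non-adjacent nodes with a common neighbor. Give these three nodes rate $(1-\varepsilon)/2$, and all others rate $\varepsilon/(2N)$. These rates have slack $\varepsilon/(2N)$, and Theorem 7.1 applies. ∎

## 8 Conclusions

On complete partite graphs with balanced loads and bounded back-off rates, we have separated the delay that is inherent to queue-based random access from the delay caused by the choice of rule. The inherent order is $(1-\rho)^{-(2-1/M)}$. For $M\ge3$, this exponent can be reached by a rule that is monotone or by one that is load-independent, but not by one that is both.

Our results concern steady state on a fixed graph, and we have not tracked how the constants depend on $N$. The wall rule lowers its estimate of the load only through rare events, so it may recover very slowly from a large backlog. It is open whether a load-independent rule can combine the optimal exponent with polynomial recovery times. We also do not expect the exponent $11/10$ to be sharp, and the optimal exponent of a general interference graph remains to be determined.
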